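\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Level fluctuations above the logarithmic scale in Dyson's circular ensemble with an arbitrary weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A one-level weight in the circular ensemble has been proposed as a way to drive level statistics from Wigner towards Poisson. We consider any fixed symmetry parameter $\beta>0$ and any integrable weight, which may depend on the number $N$ of levels. We show that the covariance of the counting function at two points equals the minimum of its variance between them, up to an error $O(\ln N)$. If the variance converges uniformly after division by a factor much larger than $\ln N$, the counting function has a Gaussian limit, and for the whole spectrum we determine exactly which of these limits occur. On the Poisson scale $\sqrt N$, subsequential limits always exist and are characterized by one inequality on the ascending and descending slopes of the variance. The classification does not depend on $\beta$.
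\end{abstract}
\newpage

The fluctuation of the number of levels in a spectral window is a standard way to tell a chaotic system from a localized one. In Dyson's circular ensemble \cite{Dyson,Mehta}, which describes scattering and Floquet matrices in the chaotic regime, a window holding $s$ levels on average has a number variance of order $\ln s$. For uncorrelated levels the variance is $s$. One may try to interpolate between the two by keeping the level repulsion and multiplying the distribution by a one-level weight, which plays the role of a constraint.

What such a weight can achieve has been examined mainly through examples. Muttalib and Ismail \cite{MI} studied a solvable weight for which they found a gap in the spectrum and a linear term $(1-C_0)s$, with $0<C_0<1$, in the number variance. The gap has since been established rigorously \cite{BNR}, but the linear term, as we will see, is absent from that model. For regular weights the fluctuations remain logarithmic \cite{NV,BMP}. A linear term does occur on the real line with a squared logarithmic confinement \cite{MCIN}. There it is accompanied by an anticorrelation between mirror-image positions, the ``ghost peak'' of Canali and Kravtsov \cite{CK}, and its slope reaches $1/2$ for extremely weak confinement \cite{BBP,KM}. For general weights, the determinantal structure of the unitary case shows that a count with diverging variance is asymptotically Gaussian \cite{CL,Soshnikov}, and it gives variance bounds for smooth statistics \cite{BD}. These results do not say which covariances are possible.

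In this paper we will answer that question for all weights and all values of the symmetry parameter. We will show that, up to a logarithmic error, the variance of the counting function determines its whole covariance. We will then identify the limits of the counting function above the logarithmic scale, and construct weights that produce every permitted limit for the whole spectrum.

Let us first look at a simple model. Divide $[0,N]$ into consecutive intervals, called sites. Group the sites into $N$ blocks of total length one, each made of one or two sites, so that the two-site blocks do not cross. Put one level in each block, uniformly and independently, and count the levels to the left of $u$. A block with sites of lengths $q$ and $1-q$ contributes $q(1-q)$ to the variance when $u$ lies between its sites, and nothing when both sites lie on one side of $u$. If many such blocks are nested, the variance climbs through the left sites with mean slope $1-q$ and descends through the right sites with mean slope $q$. The two slopes add up to one. The covariance at two points comes from the blocks that surround both, and these are the blocks left over where the variance is lowest between the two points. It will turn out that no weight can do more than this block model.

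The ensembles we consider have the joint density
\begin{equation}\label{ens}
P(\theta_1,\dots,\theta_N)\propto\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^{\beta}\prod_j w(\theta_j).
\end{equation}
Here $\beta>0$ is fixed, and $w\ge0$ is any integrable function with positive integral. Let $\cN(J)$ be the number of levels in an arc $J$, and let $\nu(J)=\E\,\cN(J)$. To unfold the spectrum we choose an origin on the circle. For $0\le u\le N$ we write $h(u)=\cN(J)$, where $J$ starts at the origin and $\nu(J)=u$, and we put $V(u)=\Var h(u)$. Throughout, $C$ denotes constants that depend only on $\beta$. Our results are the following four statements.

(A) \emph{For every $N$, every weight, every origin and $0\le u\le v\le N$,}
\begin{equation}\label{cov}
\Big|\Cov\big(h(u),h(v)\big)-\min_{[u,v]}V\Big|\le C\ln 2N .
\end{equation}
\emph{Moreover, for any two disjoint arcs $A$ and $B$, with $0/0$ read as $0$,}
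\begin{equation}\label{pair}
-\Cov\big(\cN(A),\cN(B)\big)\le\frac{\nu(A)\nu(B)}{\nu(A)+\nu(B)}+C\ln 2N .
\end{equation}

(B) \emph{Let $N\to\infty$, and let the weight, the origin, $s\in(0,N]$ and $\sigma>0$ depend on $N$, with $\sigma^2/\ln N\to\infty$. Suppose that $V(sx)/\sigma^2\to g(x)$ uniformly on $[0,1]$. Then the finite-dimensional distributions of $H_N(x)=(h(sx)-sx)/\sigma$ converge to those of the centered Gaussian process $H$ with}
\begin{equation}\label{snake}
\E\,H(x)H(y)=\min_{[x,y]}g,\qquad x\le y .
\end{equation}

(C) \emph{If $\sigma^2=s$ and $s/\ln N\to\infty$, every sequence has a subsequence that satisfies the hypothesis of} (B). \emph{Along it, $H_N$ converges in distribution in the uniform norm. The function $g$ is $1$-Lipschitz, and for $0\le x<x'\le y'<y\le1$,}
\begin{equation}\label{hill}
\min_{[x',y']}g-\max\{g(x),g(y)\}\le\frac{ab}{a+b},\qquad a=x'-x,\quad b=y-y' .
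\end{equation}

(D) \emph{For the whole spectrum, $s=N$, any such $g$ is continuous and nonnegative, with $g(0)=g(1)=0$. Conversely, take any $g$ with these properties. If it satisfies (\ref{hill}), it is obtained from some sequence of weights with $\sigma^2=N$. For any prescribed $\sigma$ with $\ln N\ll\sigma^2\ll N$, it is obtained without further conditions.}

Condition (\ref{hill}) says that on any hill of $g$, the mean slope of the ascent and that of the descent add up to at most one. The process (\ref{snake}) is known in probability as the head of the Brownian snake with lifetime $g$ \cite{LeGall}. The order of the error in (\ref{cov}) cannot be improved. Indeed, for constant $w$ and $\beta=2$ we have $V\sim\pi^{-2}\ln N$ on $[N/3,2N/3]$ \cite{Mehta}, while by rotation invariance the covariance at the two endpoints is $V(N/3)/2$.

We will use two general facts. The first is that a M\"obius map $M$ satisfies $|M(z)-M(z')|=|z-z'|\,|M'(z)M'(z')|^{1/2}$. Hence the form (\ref{ens}) is preserved, with a new weight, when we change the angle by a M\"obius map of the circle. It is also preserved, with factors $|y_i-y_j|^\beta$, when we pass to a coordinate such as $y=\tan(\theta/2)$ on the line. We call all these coordinates charts. The same form holds for the remaining levels when the levels in a given set are fixed. At fixed $N$, the distribution depends continuously, in total variation, on $w\in L^1$.

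The second fact is the four functions theorem \cite{KR}. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum on $\mathbb R^n$. If nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then $\int f_1\int f_2\le\int f_3\int f_4$. In particular, under a density with
\begin{equation}\label{mtp}
p(x)p(y)\le p(x\vee y)\,p(x\wedge y),
\end{equation}
any two square integrable increasing functions have nonnegative covariance. This is the FKG inequality \cite{FKG,KR}; ``increasing'' is always meant in the weak sense. Products of functions of one coordinate and log-concave functions of differences $x_j-x_i$ satisfy (\ref{mtp}). As observed by Newman \cite{Newman}, if $U\pm F$ and $U'\pm F'$ are all increasing, then adding FKG inequalities in pairs gives
\begin{equation}\label{newman}
|\Cov(F,F')|\le\Cov(U,U').
\end{equation}

To apply this on the circle we lift the levels to the real line. Let $\Omega=\{x_1<\dots<x_N<x_1+2\pi\}$, put $x_{j+N}=x_j+2\pi$, and define
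\[
p(x)=1_\Omega(x)\prod_{i<j\le N}\sin^\beta\frac{x_j-x_i}{2}\prod_{j\le N}w(x_j).
\]
This function satisfies (\ref{mtp}) and is invariant under the shift $T:(x_j)\mapsto(x_{j+1})$. The configurations on the circle are the orbits of $T$. The function $k_a(x)=\max\{j:x_j\le a\}$ is decreasing and drops by one under $T$. It sends $x\vee y$ and $x\wedge y$ to the smaller and the larger of $k_a(x),k_a(y)$. The number of levels in $(a,b]$ is $k_b-k_a$. The normalized restriction of $p$ to $\{k_a=0\}$ is the ensemble (\ref{ens}) and still satisfies (\ref{mtp}). Thus \emph{for each fixed $a$, all the differences $k_b-k_a$ are decreasing functions under one FKG density}. In particular $\Cov(k_b-k_a,k_c-k_a)\ge0$, so that
\begin{equation}\label{tri}
\Var(k_b-k_c)\le\Var(k_b-k_a)+\Var(k_c-k_a).
\end{equation}

The lift also controls higher moments, by an argument familiar for height functions \cite{Sheffield}. Let $P_i$ be the probability of finding $i$ levels in $J=(a,b]$, and let $i<j$. If $(k_a,k_b)$ equals $(1,i+1)$ at $x$ and $(0,j)$ at $y$, it equals $(0,i+1)$ at $x\vee y$ and $(1,j)$ at $x\wedge y$. The four functions theorem gives $P_iP_j\le P_{i+1}P_{j-1}$, so the $P_i$ are log-concave without internal zeros. Put $r=\lceil1+2\sqrt{\Var\cN(J)}\,\rceil$. By Chebyshev's inequality, some value within $r$ of the mean has probability at least $1/(4r)$. Within $8r$ steps on either side of it there is a value with probability at most $1/(8r)$. Beyond that value the probabilities fall by at least a factor $2^{1/(8r)}$ per step. Therefore
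\begin{equation}\label{four}
\E\big(\cN(J)-\nu(J)\big)^4\le C\big(1+\Var\cN(J)\big)^2 .
\end{equation}

We first consider linear statistics $L_f=\sum_jf(\theta_j)$. We will show that in any angular chart
\begin{equation}\label{master}
|\Cov(L_f,L_\varphi)|\le\kappa\,\Lip(f)\,\TV(\varphi),\qquad\kappa=\frac\pi2+\frac2{\pi\beta},
\end{equation}
where $\Lip$ is the Lipschitz constant and $\TV$ is the total variation around the circle. Let $\omega_a(\theta)$ be the fractional part of $(\theta-a)/2\pi$, let $\eta_a=L_{\omega_a}$, and let $X=x_1+\dots+x_N$. Up to nonrandom constants,
\[
\eta_a=k_a+X/2\pi,\qquad\cN((a,b])=\eta_b-\eta_a .
\]
Since $\varphi=\text{const}-\int\omega_a\,d\varphi(a)$ almost everywhere, it suffices to prove $|\Cov(L_f,\eta_a)|\le\kappa$ when $\Lip(f)\le1$.

Give $(x,t)\in\Omega\times[0,2\pi)$ the density proportional to $p(x)e^{-\beta(X-t)^2/8}$. Since $T$ raises $X$ by $2\pi$, such pairs correspond one to one to a configuration together with a real number $G=X-t$. The configuration then has the distribution (\ref{ens}), and $G$ is an independent Gaussian of variance $4/\beta$. For any fixed real $t$ the density satisfies (\ref{mtp}), because $-X^2=\sum_{i<j}(x_j-x_i)^2-N\sum x_j^2$ and $\ln\sin(z/2)+z^2/8$ is concave on $(0,2\pi)$.

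The functions $Y=X+L_f$ and $Y'=-2\pi k_a$ are increasing, so their covariance given $t$ is nonnegative. The conditional mean $\E_tY$ increases with $t$, since its derivative is $(\beta/4)\Cov_t(Y,X)$. Applying $T$ gives $\E_{t+2\pi}Y=\E_tY+2\pi$. Hence $\E_tY-t$ has oscillation at most $2\pi$ and variance at most $\pi^2$, and the same holds for $Y'$. By the law of total covariance,
\[
-\pi^2\le\Cov(Y-t,Y'-t)=\Cov(G+L_f,\,G-2\pi\eta_a)=\frac4\beta-2\pi\Cov(L_f,\eta_a).
\]
Applying this to both $f$ and $-f$ proves (\ref{master}).

We will use (\ref{master}) on many scales at once. In a chart $y$ on the line, define for $x>0$
\[
\psi_x(y)=\frac{x}{x+|y|}\,1_{\{y<0\}},\qquad S_x=\sum_j\psi_x(y_j).
\]
In the angular chart $y=x\tan(\theta/2)$, the function $x\,\partial_x\psi_x$ equals $|\sin\theta|/(2+2|\sin\theta|)$ on $(-\pi,0)$ and vanishes elsewhere. Its Lipschitz constant is $1/2$. Total variation does not depend on the chart, so integrating (\ref{master}) over $\ln x$ gives
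\begin{equation}\label{scales}
|\Cov(S_x-S_{x'},L_\varphi)|\le\tfrac{\kappa}{2}\,|\ln(x/x')|\,\TV(\varphi).
\end{equation}
In particular $\Var(S_x-S_{x'})\le2\kappa|\ln(x/x')|$. This holds for all weights, including $we^{\tau(\psi_x-\psi_{x'})}$, so it bounds the second derivative of $\ln\E\,e^{\tau(S_x-S_{x'})}$ for every real $\tau$. With $\bar S_x=S_x-\E S_x$, it follows that $\|\bar S_x-\bar S_{x'}\|_4\le C|\ln(x/x')|^{1/2}$.

Divide an interval of length $l$ in the variable $\ln x$ into $2^k$ equal parts. The largest increment of $\bar S$ over these parts has $L^4$ norm at most $C2^{k/4}(2^{-k}l)^{1/2}$. Summing over $k$, we obtain
\begin{equation}\label{sup}
\E\sup_{x_0\le x\le x_1}|\bar S_x-\bar S_{x_0}|^2\le C\ln(x_1/x_0).
\end{equation}

We next compare ensembles on the line. Let $v$ be an integrable weight supported in a bounded interval $[\alpha,\gamma]$. Fix a point $b$, and let $m_n(v)$ be the mean number of levels to the left of $b$ in the $n$-level ensemble. The ordered levels satisfy (\ref{mtp}). By the FKG inequality, multiplying $v$ by an increasing nonnegative function can only lower $m_n(v)$, and multiplying by a decreasing one can only raise it. This gives the two outer inequalities in
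\begin{equation}\label{inter}
\begin{split}
m_{n-1}(v)&\le m_{n-1}\big((\gamma-x)^\beta v\big)\le m_n(v)\\
&\le1+m_{n-1}\big((x-\alpha)^\beta v\big)\le1+m_{n-1}(v).
\end{split}
\end{equation}
For the third inequality, fix the lowest level at $y$. The other levels have the weight $(x-y)_+^\beta v$, and $(x-y)_+/(x-\alpha)$ is increasing. The second follows in the same way by fixing the highest level.

Suppose now that $v$ has compact support in $(0,\infty)$. Taking $\alpha=0$ in (\ref{inter}) gives $m_n(x^\beta v)\ge m_{n+1}(v)-1\ge m_n(v)-1$. If $|xf'(x)|\le\beta M$ and $k=\lceil M\rceil$, then $x^{k\beta}e^{-f}$ is increasing. Hence $m_n(e^fv)\ge m_n(x^{k\beta}v)\ge m_n(v)-k$. Exchanging the two weights, and using (\ref{inter}) to change the number of levels, we find
\begin{equation}\label{tilt}
|m_{n'}(e^fv)-m_n(v)|\le1+M+|n-n'| .
\end{equation}

The inequalities (\ref{inter}) also bound the variance. Let $\cN_-$ and $\cN_+$ count the levels to the left and to the right of $b$. We claim that for $0\le t\le1$
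\begin{equation}\label{binom}
\Var\cN_-\le\E\,Q,\qquad Q=(1-t)^2\cN_-+t^2\cN_+ .
\end{equation}
For $\beta\le2$ this also follows from Zhang's argument with Lorentzian polynomials \cite{Zhang}. We prove it for every $\beta$ by induction on $n$, the case $n=0$ being trivial. By approximation we may take $v$ continuous and positive on $[\alpha_0,\gamma_0]$, with $\alpha_0<b<\gamma_0$. For $\alpha_0\le\alpha\le b\le\gamma\le\gamma_0$ define
\[
\Psi(\alpha,\gamma)=\min_{0\le c\le n}\int_{\alpha<x_1<\dots<x_n<\gamma}\big[(\cN_--c)^2-Q\big]\prod_{i<j}(x_j-x_i)^\beta\prod_jv(x_j)\,dx .
\]
This function is continuous. It is nonpositive when $\alpha=b$ or $\gamma=b$, because $\cN_-$ is then constant.

For $\alpha<b<\gamma$, restrict $v$ to $[\alpha,\gamma]$. The minimum is attained at $c=m_n(v)$, and the derivatives of $\Psi$ are integrals over the faces $x_1=\alpha$ and $x_n=\gamma$. On these faces the other levels form $(n-1)$-level ensembles, so the induction hypothesis gives
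\[
-\partial_\alpha\Psi\le Z_\alpha\big[p_\alpha^2-(1-t)^2\big],\qquad\partial_\gamma\Psi\le Z_\gamma\big[p_\gamma^2-t^2\big].
\]
Here $Z_\alpha,Z_\gamma>0$ are the masses of the faces, and
\[
p_\alpha=1+m_{n-1}\big((x-\alpha)^\beta v\big)-m_n(v),\qquad p_\gamma=m_n(v)-m_{n-1}\big((\gamma-x)^\beta v\big).
\]
By (\ref{inter}), both numbers are nonnegative and $p_\alpha+p_\gamma\le1$. Thus $p_\alpha\le1-t$ or $p_\gamma\le t$, and accordingly $\partial_\alpha\Psi\ge0$ or $\partial_\gamma\Psi\le0$. For $\epsilon>0$, we can therefore strictly increase $\Psi-\epsilon(\gamma-\alpha)$ by moving one endpoint towards $b$. Its maximum must lie where $\alpha=b$ or $\gamma=b$, and so is nonpositive. Letting $\epsilon\to0$ gives $\Psi(\alpha_0,\gamma_0)\le0$, which is (\ref{binom}).

Given an arc $J$, we can approximate $w$ by weights that vanish near one end of $J$, and send that end to infinity. Then (\ref{binom}) with $t=0$ or $1$, followed by (\ref{tri}), yields
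\begin{equation}\label{lip}
\Var\cN(J)\le\nu(J),\qquad|V(u)-V(u')|\le|u-u'| .
\end{equation}

We now turn to the proof of (A), and write $\Lambda=\ln2N$ and $R=400N^3$. In any angular chart, divide an arc of length $1/10$ into $(2N)^3$ equal parts. One of them has $\nu\le1/(8N^2)$, and we make a \emph{hole} by setting $w=0$ there. Making at most four holes amounts to conditioning on an event of probability at least $1-1/(2N^2)$. It therefore changes the means and covariances of variables with values in $[0,N]$ by $O(1)$.

Let $a$ be the center of a hole. Every level then has $|y|\ge1/R$ in the chart $y=\tan((\theta-a)/2)$. The function $\omega_a-\psi_1$ is Lipschitz in $\theta$, since the two jumps cancel. Also $0\le S_x\le1/N$ for $x=1/(N^2R)$. Writing $\eta_a=(\eta_a-S_1)+(S_1-S_x)+S_x$ and using (\ref{master}) and (\ref{scales}), we get
\begin{equation}\label{hole}
|\Cov(\eta_a,L_\varphi)|\le C\Lambda\,\TV(\varphi)\qquad\text{at the center $a$ of a hole.}
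\end{equation}

Holes also limit the influence of one part of the spectrum on another. Let $B_1$ and $B_2$ be disjoint arcs, where $B_2$ may be absent. Suppose that the two ends of each arc are centers of holes made in one chart, which may depend on the arc. Let $J$ be an arc disjoint from both. Let $F(\xi_1,\xi_2)$ be the mean of $\cN(J)$ given the sets $\xi_1,\xi_2$ of levels in $B_1,B_2$. We claim that
\begin{equation}\label{screen}
\Var F\le C\Lambda .
\end{equation}
We may assume that $w$ has positive mass outside $B_1\cup B_2$. Then (\ref{ens}) defines $F$ whenever $|\xi_1|+|\xi_2|\le N$.

If $B_1=(b,b')$, use the chart
\begin{equation}\label{chart}
y=\sin\frac{\theta-b}{2}\Big/\sin\frac{\theta-b'}{2}.
\end{equation}
It sends $B_1$ to the negative half-line, and all levels satisfy $1/R\le|y|\le R$. The levels that are not fixed lie on the positive half-line. Their weight depends on $\xi_1$ through the factor $\prod_{y\in\xi_1}(x+|y|)^\beta$. Replacing $\xi_1$ by $\xi_1'$ multiplies it by $e^f$, where $xf'(x)=\beta[S_x(\xi_1')-S_x(\xi_1)]$. Put $M_1=\sup_{x>0}|S_x(\xi_1')-S_x(\xi_1)|$. Since $S_x(\xi_1)\to|\xi_1|$ as $x\to\infty$, the number of these levels changes by at most $M_1$. Applying (\ref{tilt}) at both ends of $J$ shows that $F$ changes by at most $2+4M_1$. A change of $\xi_2$ is bounded in the same way by $2+4M_2$.

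Now let $(\xi_1',\xi_2')$ be an independent copy of $(\xi_1,\xi_2)$. At least one of $(\xi_1',\xi_2)$ and $(\xi_1,\xi_2')$ contains at most $N$ levels. Passing through it gives
\[
|F(\xi_1,\xi_2)-F(\xi_1',\xi_2')|\le4+4M_1+4M_2 .
\]
For $x\le1/(NR)$ we have $0\le S_x\le1$, and for $x\ge NR$ we have $|S_x-S_{NR}|\le1$. Hence (\ref{sup}) gives $\E M_i^2\le C\Lambda$, which proves (\ref{screen}).

The main step is to show that, for every weight and in every angular chart,
\begin{equation}\label{dec}
|\Cov(\eta_a,\eta_c)|\le C\Lambda\qquad\text{if $a$ and $c$ are at distance at least $1/2$.}
\end{equation}
The variances of $\eta_a$ and $\eta_c$ may be of order $N$ here. Make a hole on each side of $a$ and on each side of $c$, at distances between $1/10$ and $1/5$. Their centers bound arcs $A_a\ni a$ and $A_c\ni c$, which are at least $1/10$ apart. Let $J_a$ be the part of $A_a$ that precedes $a$, and let $F_a$ be the mean of $\cN(J_a)$ given the levels outside $A_a$. Define $J_c$ and $F_c$ similarly. Up to a constant, $\eta_a-\cN(J_a)$ is the variable $\eta$ at the center of a hole, and likewise for $c$. By (\ref{hole}), it is enough to bound
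\[
\Cov\big(\cN(J_a),\cN(J_c)\big)=\Cov\big(F_a,\cN(J_c)\big)=\Cov(F_a,F_c)+\E\Cov'\big(F_a,\cN(J_c)\big),
\]
where $\Cov'$ is conditional on the levels outside $A_c$. The first term on the right is $O(\Lambda)$ by (\ref{screen}) and the Cauchy--Schwarz inequality.

In the second term, $F_a$ is a function of the ordered angles $y_j$ of the levels in $A_c$, whose number is fixed. Its derivatives are covariances in the conditional ensemble on $A_a$:
\[
\frac{\partial F_a}{\partial y_j}=\frac\beta2\Cov\Big(\cN(J_a),\sum_{\theta_i\in A_a}\cot\frac{y_j-\theta_i}{2}\Big).
\]
On $A_a$ the cotangent has a bounded Lipschitz constant, and it extends to the circle with the same constant. By (\ref{master}), the derivatives are bounded by some $K=K(\beta)$. Thus $K\sum y_j\pm F_a$ are increasing, while $\cN(J_c)$ is decreasing. Using (\ref{newman}) and then (\ref{master}) again,
\[
|\Cov'(F_a,\cN(J_c))|\le K\,\Big|\Cov'\Big(\sum_jy_j,\cN(J_c)\Big)\Big|\le2K\kappa .
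\]
This proves (\ref{dec}).

We can now derive (\ref{cov}). It is trivial unless $0<u<v<N$. Choose a chart in which the origin and the points corresponding to $u$ and $v$ have angles $0$, $a=2\pi/3$ and $b=4\pi/3$. For $a\le\theta\le b$, (\ref{dec}) gives
\begin{align*}
\Cov(\eta_a-\eta_0,\eta_b-\eta_0)&=\Var\eta_0+O(\Lambda),\\
\Var(\eta_\theta-\eta_0)&=\Var\eta_0+\Var\eta_\theta+O(\Lambda).
\end{align*}
By making a hole in $[a,b]$ and using (\ref{hole}), we see that the minimum of $\Var\eta_\theta$ over this arc is $O(\Lambda)$. Minimizing the second line therefore proves (\ref{cov}).

For (\ref{pair}), we may assume by continuity that the arcs have no common endpoint. In a suitable chart they are $A=(1,\ell)$ and $B=(-\ell,-1)$. In the angular chart $y=x\tan(\theta/2)$, the interval $(x/2,2x)$ is at distance greater than $1/2$ from the negative half-line. So by (\ref{dec}), the counts in two intervals on opposite half-lines have covariance $O(\Lambda)$ whenever the endpoints of one of them have ratio at most $4$. This settles the case $\ell\le4$.

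For $\ell>4$, make holes in $\pm(1,2)$ using the chart with $x=1$, and in $\pm(\ell/2,\ell)$ using the chart with $x=\ell$. Their centers cut the circle into $A'\subset A$, $B'\subset B$ and two arcs $B_1,B_2$ of the kind considered in (\ref{screen}). By the preceding remark, removing the four end pieces changes the covariance by $O(\Lambda)$. Since $\cN(B')=N-\cN(A')-\cN(B_1)-\cN(B_2)$, (\ref{hole}) then gives
\[
-\Cov\big(\cN(A),\cN(B)\big)=\Var\cN(A')+O(\Lambda).
\]
Condition on the levels in $B_1\cup B_2$. By (\ref{screen}), the conditional mean of $\cN(A')$ has variance $O(\Lambda)$. By (\ref{binom}), its conditional variance has mean at most $(1-t)^2\nu(A)+t^2\nu(B)$. Minimizing over $t$ proves (\ref{pair}) and completes the proof of (A).

We now show that the covariance structure forces Gaussian limits. In the setting of (B), $g$ is continuous with $g(0)=0$, and by (\ref{cov}) the covariances of $H_N$ converge to (\ref{snake}). Fix points $x_1,\dots,x_m$ and real coefficients $c_i$. For $t\ge0$ let
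\[
z_t(x)=\max\{z\le x:\ g(z)\le t\}.
\]
Take any subsequence along which $H_N$ converges in distribution, to $H$ say, on the countable set formed by $0$ and the $z_t(x_i)$ with rational $t$. By (\ref{four}), $H$ is centered with covariance (\ref{snake}), and for $x\le y$ in this set
\begin{equation}\label{dist}
\E\big(H(x)-H(y)\big)^4\le C\,D(x,y)^2,\qquad D(x,y)=g(x)+g(y)-2\min_{[x,y]}g .
\end{equation}
Put $W_t=\sum_ic_iH(z_t(x_i))$. Then $W_0=0$, and $W_t=\sum_ic_iH(x_i)$ for $t\ge\max g$.

Let $e$ be a component of $\{g>t\}$ containing some $x_i$, and let $z$ be its left endpoint. For $x\in e$ and $y\notin e$, the minimum of $g$ between $x$ and $y$ equals its minimum between $z$ and $y$. Also $\min_{[z,x]}g=g(z)$. Hence
\[
\Cov\big(H(x)-H(z),H(y)-H(z)\big)=0 .
\]
At finite $N$, all the differences $H_N(z)-H_N(\cdot)$ are increasing under one FKG density. Take a bounded Lipschitz function of finitely many of these differences inside $e$, and another of finitely many outside $e$. We apply (\ref{newman}) to them, with $U$ and $U'$ multiples of the corresponding sums of differences. In the limit their covariance is zero. Thus the differences $H(x)-H(z)$ with $x\in e$ are jointly independent of the differences outside $e$. Since $0\notin e$, the latter determine all the values of $H$ outside $e$.

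For $t'>t$, the increment $W_{t'}-W_t$ is a finite sum over such components $e$. Each term is a function of the differences inside its component, so the increment is independent of $W_t$. Since $D(z_t(x),z_{t'}(x))\le t'-t$, its fourth moment is $O((t'-t)^2)$ by (\ref{dist}). Refining the partition in $t$ and applying Lyapunov's central limit theorem shows that $\sum c_iH(x_i)$ is Gaussian. Its variance is fixed by (\ref{snake}), whatever the subsequence. This proves (B).

For (C), the functions $V(sx)/s$ are $1$-Lipschitz by (\ref{lip}), so they have uniformly convergent subsequences. By (\ref{four}) and (\ref{lip}), $\E(H_N(x)-H_N(y))^4\le C|x-y|^2$ on a grid of mesh $1/\lceil s\rceil$. The linear interpolation of $H_N$ on this grid is therefore tight, by Kolmogorov's criterion. Because $h$ is increasing, the interpolation differs from $H_N$ by at most the largest grid increment plus $2s^{-1/2}$, which tends to zero in probability. This gives convergence in the uniform norm. Finally, apply (\ref{pair}) to the arcs with unfolded coordinates $(sx,sx')$ and $(sy',sy)$. By (\ref{snake}), its left side divided by $s$ tends to
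\[
\min_{[x',y']}g-\max\Big\{\min_{[x,y']}g,\ \min_{[x',y]}g\Big\}.
\]
This is at least the left side of (\ref{hill}), and (C) follows.

For the converse (D), we first show that every block model is a limit of ensembles (\ref{ens}), at any fixed $\beta$. The mechanism is the one behind the crystal-like spectra at very weak confinement \cite{BBP,KM}. We work on the line, with the origin at infinity, and represent the sites by disjoint closed intervals in the prescribed order. We claim that these intervals, and a weight supported on them, can be chosen so that the ensemble is arbitrarily close in total variation to a system of independent levels, one per block. Each of these levels chooses a site of its block with probability equal to the length of the site, and is uniform on the corresponding interval.

The claim is clear for one block. In general, since the blocks do not cross, some block is a single site or a pair of neighboring sites. Remove it, and let $v$ be a weight for the remaining blocks. Choose a point $y$ in the appropriate gap between their intervals, or beyond them. Put the intervals of the removed block inside $[y,y+\delta]$, and let $\phi$ be the desired probability density of its level. Consider the weight
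\begin{equation}\label{build}
v(x)\,|x-y|^{-\beta}+\delta^{-\beta/2}\phi(x).
\end{equation}
As $\delta\to0$, the configurations with $j$ levels in $[y,y+\delta]$ have mass $O(\delta^{\beta j(j-2)/2})$, which is bounded unless $j=1$. For $j=1$ the density is $\delta^{-\beta/2}(1+o(1))$ times the product of $\phi$ and the previous density, uniformly. This proves the claim by induction. By (\ref{lip}), the function $V$ of the block model is then approximated uniformly to any desired accuracy.

It remains to find a block model for a given $g$. Take the grid $\{i/m\}$. Let $0=t_0<t_1<\cdots$ list the values of $g$ at the grid points and its minima over the grid cells. For each $j\ge1$, consider each component $[x',y']$ of $\{g\ge t_j\}$ that contains a grid point. Let $(x,y)$ be the component of $\{g>t_{j-1}\}$ around it. We call the two intervals $(x,x')$ and $(y',y)$ a \emph{pair}, with lengths $a,b>0$ and height $\Delta=t_j-t_{j-1}$.

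By the choice of the $t_j$, all grid points of $(x,y)$ lie in $[x',y']$. Hence different pairs with the same $j$ lie in disjoint components $(x,y)$. A pair with larger $j$ lies inside one of the intervals $[x',y']$. The pairs are therefore disjoint and do not cross. In both cases of (D) we have $\sigma^2\Delta\le Nab/(a+b)$ for large $N$, either by (\ref{hill}) or because $\sigma^2=o(N)$.

Stretch $[0,1]$ to $[0,N]$. For each pair put $q=a/(a+b)$, and insert $\lfloor\sigma^2\Delta/(q(1-q))\rfloor$ nested blocks with sites of lengths $q$ and $1-q$. The inequality just stated says that their sites fit into the two intervals of the pair. Fill the remaining space with one-site blocks, rounding down in each interval and adding the missing blocks at the end. This displaces the sites by amounts that stay bounded as $N\to\infty$.

Up to bounded errors, a pair contributes $\sigma^2\Delta$ to $V(Nz)$ when $z\in[x',y']$, nothing when $z\notin(x,y)$, and an intermediate amount otherwise. Fix a grid cell containing $z$. Each $j$ with $t_j$ at most the minimum of $g$ on the cell contributes in full. Each $j$ contributes through at most one pair, and only if $t_j$ is at most the larger value of $g$ at the ends of the cell. So $V(Nz)/\sigma^2$ lies, up to $o(1)$, between the minimum and the maximum of $g$ on the cell. Letting $m$ grow slowly with $N$ gives uniform convergence to $g$, which proves (D).

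The same pairs give the largest possible number variance in macroscopic windows. Extend $h$ by $h(u+N)=h(u)+N$, and fix $0<r\le1/2$. Then, for every sequence of weights,
\begin{equation}\label{half}
\limsup_{N\to\infty}\frac1{N^2}\int_0^N\Var\big[h(u+rN)-h(u)\big]\,du\le\frac12\,r(1-r).
\end{equation}
Independent, identically distributed levels would give $r(1-r)$. The function $g(x)=\frac12\min(x,1-x)$ satisfies (\ref{hill}) and gives equality.

To prove (\ref{half}), pass to a subsequence as in (C), with $s=N$. The limit is $\int_0^1D(x,x+r)\,dx$, with arguments modulo one. At two grid points, $D$ is the sum of $\Delta$ over the pairs that surround exactly one of them. Each pair leaves two arcs of $\mathbb R/\mathbb Z$ uncovered; let $d$ be the length of the shorter one. We have $a,b\le1/m$, and $\Delta\le(a+b)/4$ by (\ref{hill}). The integral therefore equals $\sum2\Delta\min(d,r)+O(1/m)$. If there are pairs with $d>z$, they jointly leave two disjoint arcs longer than $z$ uncovered: fix one such pair and, on each side of it, take a minimal arc cut off by such a pair. Consequently $\sum_{d>z}2\Delta\le(1-2z)/2$. Integrating over $0<z<r$ and letting $m\to\infty$ gives (\ref{half}).

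We finally return to the model of \cite{MI}, in which $\beta=2$ and $w=(1-\cos\theta)^{N/\lambda}$ with $\lambda>0$. Its mean density at $\theta$ is the maximum of $w|P|^2/\int w|P|^2$ over polynomials $P$ of degree less than $N$. After reflecting zeros in the circle, we can write $w|P|^2=|\Phi|^2$ there, with $\Phi(z)=c(1-z)^{N/\lambda}\prod_k(z-\zeta_k)$ and $|\zeta_k|\ge1$. For $|z|=1\le|\zeta|$ and $0<r<1$ one has $|rz-\zeta|\ge r|z-\zeta|$. With $d=N-1+N/\lambda$, this and the Cauchy--Schwarz inequality for the Taylor series give
\[
|\Phi(z)|^2\le r^{-2d}|\Phi(rz)|^2\le\frac{r^{-2d}}{1-r^2}\int|\Phi|^2\frac{d\theta}{2\pi}.
\]
Taking $r^2=d/(d+1)$ bounds the mean density by $\rho=eN(1+1/\lambda)/2\pi$.

Let $J$ be an arc of length $|J|\le\pi$; a longer arc can be replaced by its complement. In the chart (\ref{chart}) for $J$, write
\[
\cN(J)=(S_x-S_{1/x})+S_{1/x}+(\cN(J)-S_x).
\]
The last two terms are linear statistics of monotone functions on $J$ with values in $[0,1]$, so they are averages of counts in arcs. By (\ref{lip}) and convexity, their variances are at most their means. Since $1/(1+z)\le z^{-1/2}$, these means are at most $C\rho|J|x^{-1/2}$. Choosing $x=(2+\rho|J|)^2$ and using (\ref{scales}), we obtain
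\begin{equation}
\Var\cN(J)\le C\ln\big(2+N(1+1/\lambda)|J|\big),
\end{equation}
as one would expect from universality. The linear term in Eq.~(23) of \cite{MI} is therefore not present. It arose from multiplying the kernel by a constant $C_0<1$, which describes a spectrum in which each level has been deleted independently with probability $1-C_0$.

In summary, at any fixed $\beta>0$ and for any integrable weight, the covariance of the counting function is the minimum of its variance between the two points, up to $O(\ln N)$. On the Poisson scale $\sqrt N$, the possible limits for the whole spectrum are exactly the Gaussian processes (\ref{snake}) with a continuous $g\ge0$ that vanishes at both ends and satisfies (\ref{hill}). The classification does not cover variances of order $\ln N$ or smaller, or the distribution of individual spacings.

\end{document}
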